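\documentclass{article}
\usepackage{hyperref}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\relu}{ReLU}

\title{A simpler completely uniform transformer for parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozachinskiy and Steifer proved that parity is recognized by a 3-layer transformer whose parameters and positional encoding are independent of the input length. We give a short proof, based on one polynomial identity and one geometric series. Our transformer has 2 layers, dimension 8 and a constant margin, and it also works under causal masking.
\end{abstract}

\section{Introduction}

A standard test for the expressive power of transformers~\cite{vaswani} is the \emph{parity language}, the set of binary words in which the number of 1s is even. Chiang and Cholak~\cite{cc} recognized it with 2 layers, using a positional encoding that depends on the input length $n$. Kozachinskiy and Steifer~\cite{ks} showed that with 3 layers one can have a \emph{completely uniform} transformer, no part of which depends on $n$. Their idea is to focus attention on position $\Sigma$, where $\Sigma$ is the number of 1s, and to read off the parity of that position. They locate it through a Taylor expansion with three error terms, and then sharpen the attention by computing a sufficiently large function of $n$.

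Two later papers strengthen this result. Kozachinskiy, Steifer and Wa{\l}\k{e}ga~\cite{ksw} obtain a polynomially bounded encoding and allow causal masking, using 4 layers and asymptotic expansions of power sums. Xie et al.~\cite[Theorem 3]{xie} use one layer of dimension 18, applied twice, and an encoding of logarithmic growth. In their construction, each position tests a candidate value of the sum, with attention weights and a softmax denominator that depend on the candidate. The tests are then averaged, which gives a margin of order $1/n^2$.

In this note, we give a proof that needs no asymptotic expansions, no sharpening and no tests of candidates. The first layer takes a plain average and, if $\Sigma$ is small, reflects it about $\lfloor n/2\rfloor$. This preserves parity and gives a number $m\ge\lfloor n/2\rfloor$. The second layer attends to position $m$, using a score that is cubic in the position. Each of the two feed-forward networks is affine except for a single ReLU.

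Several ingredients come from earlier work. Computing $\Sigma/n$ and $1/n$ by averaging is from~\cite{cc}, and reading the answer from the parity of a position is from~\cite{ks}. The scheme ``average, then look up'' appears in~\cite[Proposition 3]{xie}, with a length-dependent encoding. Looking up a position by a quadratic score is standard~\cite{barcelo,yang}, and Yang et al.~\cite[Section 3.1]{yang} bound the softmax error for scores that fall off at least linearly from their peak. What we add is the reflection and the cubic score, which together make the lookup sharp without any scaling by $n$.

The margin of our transformer is $1/4$ for all $n$. Its encoding grows as $i^3$, faster than that of~\cite{xie}. Some growth is unavoidable for a constant margin~\cite{hahn}, but we do not know how much 2 layers require.

\section{Preliminaries}

We use the model of~\cite{ks}. An \emph{attention layer} of dimension $d$ consists of matrices $K,Q,O\in\mathbb{R}^{d\times d}$ and a ReLU network $\mathcal{N}\colon\mathbb{R}^d\to\mathbb{R}^d$, where $\relu(t)=\max\{t,0\}$. It maps a sequence $f_1,\ldots,f_n\in\mathbb{R}^d$ to the sequence whose $i$-th element is
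\[
\mathcal{N}(f_i+Oa_i),\qquad\text{where}\quad
a_i=\frac{\sum_{j=1}^n e^{\langle Kf_j,Qf_i\rangle}f_j}{\sum_{j=1}^n e^{\langle Kf_j,Qf_i\rangle}}.
\]
We call $\langle Kf_j,Qf_i\rangle$ the \emph{score} of position $j$, and the coefficient of $f_j$ in $a_i$ its \emph{weight}. Since $t=\relu(t)-\relu(-t)$, a network can pass coordinates on unchanged. We specify matrices and networks by their action on a vector $z=(z_1,\ldots,z_d)$.

\begin{definition}
A completely uniform transformer with $C$ layers consists of a letter embedding $\ell\colon\{0,1\}\to\mathbb{R}^d$, a positional encoding $p\colon\mathbb{N}\to\mathbb{R}^d$, and $C$ attention layers of dimension $d$. On a word $x=x_1\ldots x_n$, it applies the layers in order to the vectors $f_i=\ell(x_i)+p(i)$. Its output is the first coordinate of the first resulting vector. It recognizes a language $L$ if, for all $n\ge1$ and $x\in\{0,1\}^n$, the output is positive when $x\in L$ and negative when $x\notin L$.
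\end{definition}

The transformer has \emph{margin} $\mu$ if its output is always at least $\mu$ in absolute value.

\section{Construction}

Suppose that we know $m/n$ and $1/n$ and want to attend to position $m$. The quadratic score $(2mj-j^2)/n$ peaks at $j=m$, but the peak exceeds its neighbors by only $1/n$. A cubic score makes this gap of order $m/n$, which is enough when $m\ge\lfloor n/2\rfloor$.

\begin{lemma}\label{lem_peak}
Let $m,n$ be positive integers with $\lfloor n/2\rfloor\le m\le n$. Under the scores
\begin{equation}\label{eq_score}
s_j=\frac{12mj^2-8j^3}{n},\qquad j=1,\ldots,n,
\end{equation}
position $m$ has weight more than $3/4$.
\end{lemma}

\begin{proof}
Since $m+2j\ge n/2$, we have
\[
s_m-s_j=\frac{4(m^3-3mj^2+2j^3)}{n}=\frac{4(m+2j)}{n}\,(j-m)^2\ge 2|j-m|.
\]
Hence the reciprocal of the weight of position $m$ is
\[
\sum_{j=1}^n e^{s_j-s_m}\le 1+2\sum_{k\ge1}e^{-2k}=1+\frac{2}{e^2-1}<\frac43.\qedhere
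\]
\end{proof}

\begin{theorem}\label{thm_main}
The parity language is recognized by a completely uniform transformer with 2 layers, dimension 8 and margin $1/4$. The same holds with 3 layers.
\end{theorem}

\begin{proof}
For an input $x\in\{0,1\}^n$, set
\[
\Sigma=x_1+\ldots+x_n,\qquad h=\lfloor n/2\rfloor,\qquad
m=\Sigma+2\relu(h-\Sigma)=\max\{\Sigma,\,2h-\Sigma\}.
\]
Then $m$ has the same parity as $\Sigma$, and $h\le m\le n$.

Let $b_i\in\{0,1\}$ indicate that $i$ is even, and let $\delta_i\in\{0,1\}$ indicate that $i=1$. We take
\[
\ell(x_i)=(x_i,0,\ldots,0),\qquad p(i)=(0,\,b_i,\,\delta_i,\,i^2,\,i^3,\,0,\,0,\,0).
\]

The first layer computes $m/n$ and $1/n$. Let $K=Q=0$, so that all weights are $1/n$, and let $Oz=(0,0,0,0,0,z_1,z_2,z_3)$. There are $h$ even positions, so
\[
f_i+Oa_i=\Big(x_i,\,b_i,\,\delta_i,\,i^2,\,i^3,\,\frac{\Sigma}{n},\,\frac hn,\,\frac1n\Big).
\]
The network $\mathcal{N}(z)=(0,\,z_2,\,0,\,z_4,\,z_5,\,z_6+2\relu(z_7-z_6),\,0,\,z_8)$ turns this vector into
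\[
\Big(0,\,b_i,\,0,\,i^2,\,i^3,\,\frac mn,\,0,\,\frac1n\Big).
\]

The second layer reads $b_m$. Let
\[
Kz=(z_4,z_5,0,\ldots,0),\qquad Qz=(12z_6,-8z_8,0,\ldots,0),\qquad Oz=(z_2,0,\ldots,0).
\]
The scores are exactly \eqref{eq_score}, and $O$ writes the total weight $\theta$ of the even positions into the first coordinate. With the network $\mathcal{N}(z)=(z_1-\frac12+\relu(z_8-z_6),0,\ldots,0)$, the output is
\begin{equation}\label{eq_out}
\theta-\frac12+\relu\Big(\frac{1-m}{n}\Big).
\end{equation}

If $m\ge1$, the last term of \eqref{eq_out} vanishes. By Lemma~\ref{lem_peak}, we have $\theta>3/4$ for even $m$ and $\theta<1/4$ for odd $m$. So the output is above $1/4$ when $\Sigma$ is even and below $-1/4$ when $\Sigma$ is odd. If $m=0$, then $h=\Sigma=0$, so $x$ is the one-letter word $0$. Then $\theta=0$ and the output is $1/2$, as needed.

To have exactly 3 layers, append a layer with $O=0$ and $\mathcal{N}(z)=z$.
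\end{proof}

\begin{remark}
The same transformer works under \emph{causal masking}, where the sums defining $a_i$ run over $j\le i$ and the output is read at position $n$. Indeed, the mask does not affect position $n$ in the first layer. In the second layer, the other positions contribute only through $b_j$, $j^2$ and $j^3$, which the mask does not change. So position $n$ still outputs \eqref{eq_out}. This lowers the 4 layers of~\cite{ksw} to 2, and by the same paper, 1 layer does not suffice in their model. It also gives causal masking, constant margin and depth 2 together, a combination left open in~\cite[Limitations]{xie}, although they work with shared weights and our two layers differ.
\end{remark}

\end{document}
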